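# Bridging Cells for Semi-Discrete Optimal Transport on Disconnected Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the source of a semi-discrete transport problem has disconnected support, the dual Hessian is nondegenerate only if some Laguerre cells straddle the gaps. We count these cells for a cube cut into slabs that are pulled apart, with $N$ independent uniform targets of equal weight. Their number is of order $\log N$ in the plane and, up to a logarithm, $N^{1-2/n}$ in dimension $n\ge3$. Consequently the usual separation condition on subset sums is almost irrelevant for $n\ge2$. In the plane, the probability of degeneracy at a resonant gap lies between two negative powers of $N$, and the spectral gap is of order $1/N$ whatever the masses.

## 1. Introduction

Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$, and let $y_1,\dots,y_N$ be sites with weights $\lambda^1,\dots,\lambda^N$. Optimal transport divides the support of $\mu$ into Laguerre cells of masses $\lambda^i$. The cells are found by maximizing a concave function $\Phi$ on $\mathbb R^N$, and Newton's method needs its Hessian to be invertible modulo constants. If the support has several components, this requires cells with mass in more than one of them. We call such cells *bridges*.

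Bansil [B] forces bridges to exist by arithmetic. He assumes a positive distance $d_\lambda$ between the proper subset sums of the weights and the subset sums of the component masses. For $M$ components of equal mass and $N$ equal weights, this means $\gcd(M,N)=1$. The argument guarantees one bridge across each separation, and none when the condition fails. We ask: *how many bridges are there for typical sites, and does the arithmetic matter?*

We answer this for a cube cut into slabs of arbitrary masses, separated by arbitrary gaps, with independent uniform sites of weight $1/N$. Call a gap *resonant* if the mass on each side is a multiple of $1/N$. Theorems 5.1, 6.1 and 7.1 give the last two columns of the following table. The first column follows from monotonicity of transport on the line.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Bridges across a gap | $0$ or $1$ | order $\log N$ | $N^{1-2/n}$, within a factor $\log N$ |
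| Probability of no bridge at a resonant gap | $1$ | between $N^{-C}$ and $N^{-c}$ | at most $N^{-c}$ |
| Spectral gap of $-D^2\Phi$ | $0$ at resonance | order $1/N$ | $1/N$, within a factor $C\log^3N$ |

Heuristically, a site gives a bridge when it falls in a thin layer around a random interface. The width of the layer is $1/N$ times an effective resistance in the graph of adjacent cells, and this resistance is logarithmic in the plane.

Our proofs use the slab geometry. We do not treat components of general shape, and we do not remove the logarithmic losses for $n\ge3$.

## 2. Setup

### 2.1. Notations and Conventions

Components of vectors are written as superscripts. Fix $n,M\ge2$, numbers $0=t_0<\dots<t_M=1$, and shifts $a_1<\dots<a_M$. Put
$$Q=[0,1]^n,\qquad Q_j=\{z\in Q:t_{j-1}\le z^1\le t_j\},\qquad X_j=Q_j+a_je_1 .$$
Let $\mu$ be Lebesgue measure on $\bigcup_jX_j$. The hyperplanes $\{z^1=t_j\}$, $0<j<M$, are the *cuts*. Constants $c,C>0$ depend only on these data, and $N$ is always large. Boxes are parallel to the axes, and $h_B$ denotes the average of $h$ over $B$.

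For a configuration $Y=(y_1,\dots,y_N)\in Q^N$, let $\nu=\frac1N\sum_i\delta_{y_i}$. Probability refers to Lebesgue measure on $Q^N$. The cell $\operatorname{Lag}_i(\psi)$ is the set where the index $i$ minimizes $\frac12|x-y_i|^2+\psi^i$, and
$$\Phi(\psi)=\int\min_i\left(\tfrac12|x-y_i|^2+\psi^i\right)d\mu-\frac1N\sum_i\psi^i .$$
Fix a maximizer $\psi$, write $\operatorname{Lag}_i=\operatorname{Lag}_i(\psi)$, and set
$$b^i=\psi^i+\tfrac12|y_i|^2,\qquad \varphi(x)=\max_i(x\cdot y_i-b^i).$$
The unique optimal map is $T=\nabla\varphi$, which we evaluate only at points of differentiability. Define
$$\varphi_j^*(y)=\max_{x\in X_j}(x\cdot y-\varphi(x)),\qquad r_j(x,y)=\varphi(x)+\varphi_j^*(y)-x\cdot y .$$
For $x\in X_j$ we have $r_j(x,\cdot)\ge0$ and $r_j(x,Tx)=0$. Also $\varphi_j^*(y_i)\le b^i$, with equality if $y_i\in T(X_j)$.

For almost every $Y$, [MMT, Theorem 14], applied to each $X_j$, shows that $\Phi$ is $C^2$ and that $-\langle D^2\Phi(\psi)v,v\rangle=\sum_j\mathcal E_{X_j}(v)$, where
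$$\mathcal E_B(v)=\sum_{i<k}\frac{\mathcal H^{n-1}(\operatorname{Lag}_i\cap\operatorname{Lag}_k\cap B)}{|y_i-y_k|}\,(v^i-v^k)^2 .$$
The *spectral gap* $\gamma$ is the second smallest eigenvalue of $-D^2\Phi(\psi)$.

**Definition 2.1.** When discussing the $j$th gap, we write $X_-=X_j$, $X_+=X_{j+1}$ and $a=a_{j+1}-a_j$, with the same subscripts $\pm$ for $\varphi^*$ and $r$. Put
$$s_i=N\mu\big(\operatorname{Lag}_i\cap(X_{j+1}\cup\dots\cup X_M)\big),$$
$$K=\#\{i:0<s_i<1\},\qquad K_*=\#\{i:\tfrac14\le s_i\le\tfrac34\}.$$

Thus $K$ counts the bridges across the gap. We have $\sum_is_i=N(1-t_j)$, and the gap is resonant when $Nt_j\in\mathbb Z$. The cells with mass in one slab form a connected adjacency graph, and a bridge, being convex, has mass in both $X_-$ and $X_+$. Hence, almost surely, $\gamma=0$ exactly when $K=0$ for some gap.

Set
$$\varepsilon=\begin{cases}C_0N^{-1/2}(\log N)^{3/4},&n=2,\\ C_0N^{-1/n}(\log N)^{1/n},&n\ge3.\end{cases}$$
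By [GS, Theorem 1.1], we can fix $C_0\ge1$ so that $W_\infty(dz|_Q,\nu)\le\varepsilon/2$ with probability at least $1-N^{-4}$. We call $Y$ *good* if $W_\infty(dz|_Q,\nu)\le\varepsilon$ and the sites have distinct last coordinates.

The interface is the zero set of the following function.

**Lemma 2.2.** *Fix a gap. Let $g_0=\varphi_+^*-\varphi_-^*$ and $m=\lceil N(1-t_j)\rceil$. Obtain $g$ from $g_0$ by subtracting the $m$th largest of the numbers $g_0(y_i)$. Then $g$ depends only on $\nu$, it satisfies $\partial_1g\ge a$, and*
$$s_i>0\ \Rightarrow\ g(y_i)\ge0,\qquad s_i<1\ \Rightarrow\ g(y_i)\le0. \tag{2.1}$$
*These implications also hold for $g_0$.*

*Proof.* The map $T$ determines $\varphi$ on each slab up to a constant, so it determines $g$. The derivative bound follows from $\nabla\varphi_\pm^*\in X_\pm$.

If $s_i>0$, the concave function $x\cdot y_i-\varphi(x)$ has a global maximum at a point of $X_{j+1}\cup\dots\cup X_M$. It is nondecreasing along any segment from $X_-$ to that point, and such a segment meets $X_+$. Thus $g_0(y_i)\ge0$. The other implication for $g_0$ is symmetric.

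At least $m$ indices have $s_i>0$, so the subtracted number is nonnegative. If it is positive, the top $m$ indices have $s_i=1$. All others then have $s_i=0$, and (2.1) follows. ∎

### 2.2. Previous Results

For sources satisfying a Poincaré–Wirtinger inequality, strong concavity of $\Phi$ and convergence of damped Newton were proved in [KMT]; see also [MMT, BK]. The recent sharp stability inequality of [LM] implies a Poincaré inequality, so it does not reach disconnected sources.

For such sources, [B, Section 3] proves $\gamma\ge c\,d_\lambda^{1/q}N^{-4}$, assuming a Hölder density and a $(q,1)$-Poincaré–Wirtinger inequality on each component. It is also shown there that $d_\lambda>0$ for almost every weight vector. For equal weights, however, $d_\lambda\le1/N$, and $d_\lambda=0$ if any gap is resonant. The same subset sum condition gives uniqueness of potentials in [SHM], and [F] studies quantitative uniqueness. For a target with a density, the counterpart of the bridges is a hypersurface of discontinuity [KM]. We know of no earlier estimate for the number of bridges, or for the probability of degeneracy, with random sites.

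Several of our tools have precedents:

- Section 3 is a large-scale regularity result of the kind developed in [GHO]. We need it up to a free interface, and prove it by blow-up in the manner of [S].
- The segment arguments of Sections 4 and 7 descend from finite volume theory [EGH], which was applied to transport in [MDC].
- The level set count in Section 4 is related to the stability argument of [BK]. Compare also the Alexandrov estimates of [JTX].
- The volume comparison in Section 5 is a continuous form of the multivalued map principle used in percolation.

### 2.3. Outline of the Paper

Section 3 shows that $T$ nearly preserves distances larger than $\varepsilon$ within a slab. Section 4 bounds the effect of moving two sites. We count bridges in Section 5, estimate the probability of degeneracy in Section 6, and bound $\gamma$ in Section 7.

## 3. Regularity Estimates

**Proposition 3.1.** *Let $Y$ be good. Then $T(X_j)$ lies within $C\varepsilon$ of $Q_j$, and for $x,x'\in X_j$,*
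$$|Tx-Tx'-(x-x')|\le C\sqrt{\varepsilon(\varepsilon+|x-x'|)}\le\tfrac12|x-x'|+C\varepsilon, \tag{3.1}$$
$$|Tx-x+a_je_1|\le C\sqrt\varepsilon. \tag{3.2}$$

We first work on the whole space. We use the Jörgens–Calabi–Pogorelov theorem: a convex Alexandrov (equivalently, viscosity) solution of $\det D^2\phi=1$ on $\mathbb R^n$ is a quadratic polynomial [CL]. Let $P_s$ be the centered Gaussian density with covariance $s^2I$.

**Lemma 3.2.** *Let $u$ be Lipschitz on $\mathbb R^n$, with $\frac12|z|^2+u$ convex, and put $V=\nabla u$. Suppose that every Schwartz function $\zeta$ satisfies*
$$\left|\int\big(\zeta(z+V(z))-\zeta(z)\big)dz\right|\le\delta\int\sup_{B(z,\delta)}|\nabla\zeta|\,dz. \tag{3.3}$$
*Then $|V(z)-V(z')|^2\le C\delta(\delta+|z-z'|)$, and $\|u-P_s*u\|_\infty\le C\delta s$ for all $s>0$.*

*Proof.* Let $\Lambda\ge\delta$ be the least number for which
$$|V(z)-V(z')|^2\le\Lambda(\Lambda+|z-z'|) \tag{3.4}$$
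at all points of differentiability. It is finite because $V$ is bounded.

Fix such a point $z_0$ and $s\ge\Lambda$. Put $W=V-V(z_0)$, so that $|W(z)|\le s+\frac12|z-z_0|$. Taking $\zeta=P_s(\cdot-z_0-V(z_0))$ in (3.3) gives
$$\left|\int\big(P_s(z-z_0+W(z))-P_s(z-z_0)\big)dz\right|\le C\delta/s .$$
Expand in $W$. The linear term is $-\Delta(P_s*u)(z_0)$. The remainder is at most
$$\int\Lambda(s+|z|)\sup_{|\xi|\ge|z|/2-s}|D^2P_s(\xi)|\,dz\le C\Lambda/s .$$
Hence $\|\Delta P_s*u\|_\infty\le C\Lambda/s$. Since $\partial_sP_s=s\Delta P_s$, the semigroup property gives
$$\|D^k\partial_s(P_s*u)\|_\infty\le C\Lambda s^{-k}\qquad(s\ge2\Lambda,\ k=0,1,2). \tag{3.5}$$
Write $d=|z-z'|$. As $V$ is bounded, $P_t*V(z)-P_t*V(z')\to0$ when $t\to\infty$. Therefore
$$|P_s*V(z)-P_s*V(z')|\le C\Lambda\int_s^\infty\min\Big(\frac1t,\frac d{t^2}\Big)dt\le C\Lambda\sqrt{d/s}.$$
Fix $L=L(n)\ge2$ so that this is at most $\frac14\sqrt{\Lambda d}$ for $s=L\Lambda$.

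We claim that $|V-P_{L\Lambda}*V|\le\Lambda/8$ if $\delta/\Lambda$ is small enough. Otherwise, rescale, translate and subtract an affine function from $u$. These operations preserve the form of (3.3). We obtain a sequence with
$$\Lambda=1,\qquad\delta\to0,\qquad u(0)=0,\qquad V(0)=0,\qquad|P_L*V(0)|>\tfrac18 .$$
By (3.4), along a subsequence $\frac12|z|^2+u$ converges locally uniformly to a convex function $\phi$, with $0\in\partial\phi(0)$ and $|\nabla\phi(z)-z|^2\le1+|z|$.

By (3.3), $\nabla\phi$ preserves Lebesgue measure. The slopes belonging to two different subdifferentials form a null set, so $|\partial\phi(E)|=|E|$ for Borel sets $E$. Thus $\phi$ is quadratic, and the two properties above force $\nabla\phi(z)=z$. Dominated convergence gives $P_L*V(0)\to0$, which proves the claim.

For small $\delta/\Lambda$ we now have $|V(z)-V(z')|\le\frac14(\Lambda+\sqrt{\Lambda d})$. Then (3.4) holds with $\Lambda/2$, contrary to minimality. So $\Lambda\le C\delta$. The second assertion follows from (3.4) for $s\le2\Lambda$, and then from (3.5) with $k=0$. ∎

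*Proof of Proposition 3.1.* Write $\varphi(z+a_je_1)=\frac12|z|^2+u_j(z)$ on $Q_j$, and put
$$\delta=\varepsilon+\max_j\operatorname{osc}u_j .$$
Let $\pi$ be a coupling of $dz|_Q$ and $\nu$ with displacements at most $\varepsilon$.

*Step 1: an energy bound.* Let $A$ be a continuous convex function with slope $a_j$ on $[t_{j-1},t_j]$. For $x=z+a_je_1\in X_j$, the cost
$$\tfrac12|z-y|^2+\big[A(y^1)-A(z^1)-a_j(y^1-z^1)\big]$$
differs from $\frac12|x-y|^2$ by a function of $x$ plus a function of $y$. The bracket is nonnegative. Under $\pi$ it is at most $C\varepsilon$, and it vanishes unless $z$ is within $\varepsilon$ of a cut. Optimality of $T$ yields
$$\|\nabla u_j\|_{L^2(Q_j)}\le C\varepsilon. \tag{3.6}$$
Since $|\nabla u_j|\le\sqrt n$, it follows that $\delta\to0$ uniformly as $N\to\infty$.

*Step 2: locating the interfaces.* On $Q$,
$$\varphi_j^*(y)=a_jy^1+\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,Q_j)^2+\text{const}+O(\delta).$$
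For the $j$th gap this gives $g_0(y)=H(y^1)+O(\delta)$, with $H'\ge a$. By Lemma 2.2, $s_i>0$ and $s_k<1$ imply $y_i^1\ge y_k^1-C\delta$.

At least $Nt_j$ indices have $s_k<1$, whereas $\nu\{y^1\le t_j-2\varepsilon\}<t_j$. Hence $s_i>0$ implies $y_i^1\ge t_j-C\delta$. Symmetrically, $s_i<1$ implies $y_i^1\le t_j+C\delta$. Thus $T(X_j)$ lies within $C\delta$ of $Q_j$.

*Step 3: reflection.* Let $z_j$ be the center of $Q_j$, and put
$$\hat u=(1-\theta)u_j-\tfrac\theta2|z-z_j|^2,\qquad\theta=C\delta .$$
The map $z+\nabla\hat u$ is $z+\nabla u_j$ followed by a contraction of ratio $1-\theta$ about $z_j$. For a suitable $C$ it takes values in $Q_j$.

Extend $u_j$ and $\hat u$ to $\mathbb R^n$ by even reflections in the faces of $Q_j$. The inward normal derivatives of $\hat u$ are nonnegative, so $\frac12|z|^2+\hat u$ is convex on $\mathbb R^n$.

Pull $T_\#(\mu|_{X_j})$ back through $\pi$ to a density $f_j$ on $Q$. Since $\sum_jf_j=1$, Step 2 shows that $f_j=\mathbf 1_{Q_j}$ outside the $C\delta$-neighborhood $\Sigma\subset Q$ of the cuts. Also $\int f_j=|Q_j|$. Therefore
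$$\left|\int_{Q_j}\big(\zeta(z+\nabla\hat u)-\zeta(z)\big)dz\right|\le C\delta\int_Q\sup_{B(z,C\delta)}|\nabla\zeta|\,dz+\int_\Sigma|\zeta-\zeta_Q| .$$
The trace and Poincaré inequalities bound the last term by $C\delta\int_Q|\nabla\zeta|$. The reflected copies of $Q$ have bounded overlap, so summing over reflections gives (3.3) for $\hat u$, with $C\delta$ in place of $\delta$.

The difference $u_j-\hat u$ is $C\delta$-Lipschitz, so both conclusions of Lemma 3.2 hold for $u_j$. With (3.6), we get
$$\operatorname{osc}u_j\le Cs\delta+\operatorname{osc}(P_s*u_j)\le Cs\delta+C(s)\varepsilon .$$
A small fixed $s$ gives $\delta\le C\varepsilon$. This proves the first assertion and (3.1). Finally, (3.2) follows from (3.1) and (3.6). ∎

## 4. Stability of Potentials

Objects attached to a second configuration $\tilde Y$ carry a tilde.

**Theorem 4.1.** *There is a constant $C_1\ge1$ such that, with*
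$$\omega=C_1\big(\varepsilon N^{-1/n}+N^{-1}\log N\big),$$
*any two good configurations differing in at most two sites satisfy $\operatorname{osc}_{X_j}(\varphi-\tilde\varphi)\le\omega/2$ for all $j$. Consequently $\operatorname{osc}_{\mathbb R^n}(g-\tilde g)\le\omega$ for every gap.*

Note that $N\omega\asymp\log N$ for $n=2$, and $N\omega\asymp N^{1-2/n}(\log N)^{1/n}$ for $n\ge3$.

Put $h=\varphi-\tilde\varphi$, and on $X_j$ put $\beta(x)=r_j(x,\tilde Tx)+\tilde r_j(x,Tx)\ge0$.

**Lemma 4.2.** *For every box $B\subset X_j$,*
$$\int_B|h-h_B|^2\le2^n\operatorname{diam}(B)\operatorname{diam}\big(T(B)\cup\tilde T(B)\big)\int_B\beta .$$

*Proof.* Let $D$ be the product of the two diameters. On a generic segment $x_\theta=x+\theta e$, $0\le\theta\le1$, in $B$, the functions $p(\theta)=e\cdot Tx_\theta$ and $\tilde p(\theta)=e\cdot\tilde Tx_\theta$ are nondecreasing. Their values lie in a common interval of length $D$. Let $F(t)=|\{p\le t\}|$ and $\tilde F(t)=|\{\tilde p\le t\}|$.

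Testing the definition of $\varphi_j^*$ at later points of the segment gives
$$r_j(x_\theta,\tilde Tx_\theta)\ge\int_\theta^1(\tilde p(\theta)-p(\theta'))_+\,d\theta' .$$
By Fubini, the right side integrates in $\theta$ to $\frac12\int(F-\tilde F)_+^2$. Adding the symmetric estimate and using Cauchy–Schwarz,
$$|h(x+e)-h(x)|^2\le\Big(\int|p-\tilde p|\Big)^2=\Big(\int|F-\tilde F|\Big)^2\le2D\int_0^1\beta(x_\theta)\,d\theta .$$
Integrate in $x$, and then over $e\in B-B$, a set of volume $2^n|B|$. ∎

*Proof of Theorem 4.1.* Let $\Omega=\operatorname{osc}_{X_j}h$. Put $v_k=\tilde\varphi_k^*-\varphi_k^*$ and $v=\max_k\tilde\varphi_k^*-\max_k\varphi_k^*$. For $x\in X_k$ the definitions give
$$v(\tilde Tx)\le v_k(\tilde Tx)=h(x)-r_k(x,\tilde Tx)\le h(x)+\tilde r_k(x,Tx)=v_k(Tx)\le v(Tx).$$
Hence, for every $t$,
$$\mu\{x\in X_j:v_j(\tilde Tx)\le t<v_j(Tx)\}\le\tilde\nu\{v\le t\}-\nu\{v\le t\}\le2/N .$$
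The values of $v_j$ lie between $\min_{X_j}h$ and $\max_{X_j}h$. Integration in $t$ gives
$$\int_{X_j}\beta\le2\Omega/N. \tag{4.1}$$

Let $d=\sup_{X_j}|\nabla h|$. By (3.1), $|\nabla h(x)-\nabla h(x')|\le C(\varepsilon+|x-x'|)$. If $d/\varepsilon$ is large, $\nabla h$ therefore stays within $d/2$ of a vector of length $d$ on a ball of radius $cd$ in $X_j$, and so $\Omega\ge cd^2$. In all cases
$$|T-\tilde T|\le C\kappa\ \text{ on }X_j,\qquad\kappa=\varepsilon+\sqrt\Omega .$$

Fix $x_0\in X_j$. Let $B_0=X_j$, and let $B_1\subset X_j$ be a cube whose side and distance from $x_0$ are at least $c$. Obtain $B_{l+1}$ from $B_l$ by a homothety about $x_0$ with a fixed ratio slightly below $1$. Stop when the side $d_l$ is of order $N^{-1/n}$. Consecutive boxes share a fixed fraction of their volume, and the chain has bounded overlap.

By Lemma 4.2, the difference of two consecutive averages of $h$ has square at most
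$$Cd_l^{1-n}(d_l+\kappa)\int_{B_l\cup B_{l+1}}\beta ,$$
where $d_0=1$. The last average is within $C\kappa N^{-1/n}$ of $h(x_0)$. Put $J=\kappa N^{-1/n}+N^{-1}\log N$. Then $\sum_ld_l^{1-n}(d_l+\kappa)\le CNJ$, so Cauchy–Schwarz and (4.1) give
$$|h(x_0)-h_{X_j}|\le C\big(J+\sqrt{J\Omega}\big).$$
Thus $\Omega\le CJ$. The term $\sqrt\Omega\,N^{-1/n}$ in $J$ can be absorbed, since $\varepsilon\ge N^{-1/n}$. The statement about $g$ follows from $\operatorname{osc}v_j\le\Omega$. ∎

## 5. Number of Bridges

Throughout this section we fix a gap.

**Theorem 5.1.** *We have $\mathbb EK\le CN\omega$. Moreover:*

1. *If $n=2$, then $c\log N\le\mathbb EK\le C\log N$, and for all $\sigma\ge1$,*
$$\mathbb P\big(K_*\le c\,\sigma^{-1}\log N\big)\le Ce^{-\sigma}+N^{-c}.$$
2. *If $n\ge3$, then with probability tending to one,*
$$N^{1-2/n}/\log N\le K_*\le K\le N^{1-2/n}\log N .$$

Call $i$ *marginal* if $|g(y_i)|\le\omega$. By (2.1), every bridge is marginal. A marginal index is *$\ell$-crowded* if another marginal site lies within distance $\ell$ of its site.

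**Lemma 5.2.** *For $t\ge\omega$ we have $\mathbb P(|g(y_1)|\le t)\le Ct$. For $\ell\ge\varepsilon$, the expected number of $\ell$-crowded indices is at most $C(N\omega)^2\ell^{n-1}$.*

*Proof.* Form $\tilde Y$ by replacing $y_1,y_2$ with independent copies. Both configurations are good outside an event of probability $2N^{-4}$, which is negligible below. Let $\alpha_k$ be the $k$th largest of $\tilde g(y_3),\dots,\tilde g(y_N)$.

The $m$th largest value $\alpha$ among $\tilde g(y_1),\dots,\tilde g(y_N)$ lies in $[\alpha_m,\alpha_{m-2}]$. Theorem 4.1 and the normalization of $g$ give $|g-\tilde g+\alpha|\le\omega$. Thus $|g(y_1)|\le t$ implies
$$\alpha_m-2t\le\tilde g(y_1)\le\alpha_{m-2}+2t. \tag{5.1}$$

Since $y_1$ is independent of $\tilde Y$ and $\partial_1\tilde g\ge a$, the probability that $\tilde g(y_1)$ is within $2t$ of $\alpha_m$ or $\alpha_{m-2}$ is at most $8t/a$. In the remaining case of (5.1), at least $m-2$ of the values $g(y_i)$ are strictly above $g(y_1)$, and at least $N-m-1$ are strictly below it. At most three indices of a configuration have this property, so by exchangeability its probability is at most $3/N$. Hence (5.1) has probability at most $Ct$.

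If $1$ and $2$ are marginal and $|y_1-y_2|\le\ell$, then (5.1) holds with $t=\omega$, and $y_2$ belongs to
$$\{y\in B(y_1,\ell):|\tilde g(y)-\tilde g(y_1)|\le3\omega\}.$$
This set has volume at most $C\omega\ell^{n-1}$. Both it and (5.1) are determined by $(\tilde Y,y_1)$, which is independent of $y_2$. The probability is therefore at most $C\omega^2\ell^{n-1}$. Sum over pairs. ∎

For the lower bound we need the cost of reassigning mass within a slab.

**Lemma 5.3.** *Let $Y$ be good. Let $T':X_+\to\mathbb R^n$ be measurable with values within $C\varepsilon$ of $Q_{j+1}$, and let $f$ be Lipschitz with $|f|\le\varepsilon^2$. Then*
$$\int_{X_+}\big(f(T'x)-f(Tx)-r_+(x,T'x)\big)dx\le C\,\mathcal D(f),$$
*where $\mathcal D(f)=\int\operatorname{Lip}(f;B(y,C\varepsilon))^2dy$.*

*Proof.* Suppose the integrand is positive at $x$, and put $y=T'x$. Then $r_+(x,y)\le2\varepsilon^2$. Every point of $Q$ is within $\varepsilon$ of a site, so Proposition 3.1 provides $x'\in X_+$ with $|Tx'-y|\le C\varepsilon$. Integrating (3.1) along a segment,
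$$2\varepsilon^2\ge\varphi(x)-\varphi(x')-(x-x')\cdot y\ge\tfrac14|x-x'|^2-C\varepsilon|x-x'| .$$
Thus $|x-x'|\le C\varepsilon$, and so $|y-Tx|\le C\varepsilon$.

Divide $X_+$ into boxes $B$ with sides of order $\varepsilon$. For each, take a ball $D_B$ of radius $C\varepsilon$ containing $T(B)$ and all the points $y$ just considered for $x\in B$. These balls have bounded overlap by (3.1). Put
$$L=\operatorname{Lip}(f;D_B),\qquad\phi(z)=\sup_{y\in D_B}(z\cdot y-\varphi_+^*(y)).$$
The function $\phi$ is convex, equals $\varphi$ on $B$, and has $Tx$ as a subgradient at $x\in B$.

For $y\in D_B\setminus\{Tx\}$, take $z=x+L(y-Tx)/|y-Tx|$. From $\varphi_+^*(y)\ge z\cdot y-\phi(z)$ we get
$$f(y)-f(Tx)-r_+(x,y)\le\phi(z)-\phi(x)-(z-x)\cdot Tx .$$
The right side is nonnegative and convex in $z$, and $z$ lies in the convex hull of the points $x\pm\sqrt nLe_k$. It is therefore at most
$$\sum_{k=1}^n\big(\phi(x+\sqrt nLe_k)+\phi(x-\sqrt nLe_k)-2\phi(x)\big).$$
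The integral of the $k$th term along a whole line in direction $e_k$ is at most $nL^2\operatorname{diam}D_B$. So $B$ contributes at most $CL^2\varepsilon^n$. Sum over $B$. ∎

Choose a radius $\ell$, a resistance $R$ and a cutoff $f_0$ as follows:
$$n=2:\qquad\ell=N^{-1/4},\quad R=\log N,\quad f_0(y)=\min\Big\{1,\frac{\log_+(\ell/|y|)}{\log(\ell/\varepsilon)}\Big\};$$
$$n\ge3:\qquad\ell=\varepsilon,\quad R=\varepsilon^{2-n},\quad f_0(y)=(1-|y|/\varepsilon)_+ .$$
In both cases $f_0(0)=1$, $f_0$ vanishes outside $B(0,\ell)$, and $\mathcal D(f_0)\le C/R$. For a small constant $\theta$, put $\tau=\theta R/N$ and $w=\theta\tau$. Then $\tau\le\min(\varepsilon^2,\omega/2)$.

For good $Y$, let $I(Y)=\{i:s_i>\frac12\}$. Define $\Psi(Y)$ by replacing $y_i$ with $y_i-w(1-y_i^1)e_1$ for $i\in I(Y)$. By Proposition 3.1, $\Psi(Y)\in Q^N$ and $|I(Y)|\ge cN$. The map $\Psi$ expands volume, and we show that it is nearly injective on configurations with few bridges. Put
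$$\rho_i=\max(1,|g(y_i)|/\omega).$$

**Proposition 5.4.** *Let $\theta$ be sufficiently small. Suppose that $Y,Y'$ are good and $\Psi(Y)=\Psi(Y')$. Suppose also that $Y$ has $K_*\le k$ and at most $k$ indices that are $2\ell$-crowded. Then $S=I(Y)\triangle I(Y')$ satisfies $\sum_{i\in S}\rho_i\le4k$.*

*Proof.* We have $y_i=y_i'$ for $i\notin S$, and $|y_i-y_i'|\le w$ for $i\in S$. Let $T'$ send the $i$th cell $\operatorname{Lag}_i'$ of $Y'$ to $y_i$, and put
$$\mathcal X=N\int x\cdot(T-T')\,d\mu=N\sum_i\int_{\operatorname{Lag}_i'}(\varphi(x)+b^i-x\cdot y_i)\,d\mu .$$
The primed cells are optimal for $Y'$, so
$$\mathcal X\le Cw|S|=C\theta\tau|S|. \tag{5.2}$$

The integrand in the last expression for $\mathcal X$ is nonnegative. On $X_\pm$ it is at least $r_\pm(x,y_i)+(\mp g_0(y_i))_+$. For sites within a small fixed distance of the cut, both cells have all their mass in $X_-\cup X_+$. For the other sites, $s_i=s_i'$. Lemma 2.2 now gives
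$$\mathcal X\ge\sum_ig_0(y_i)(s_i-s_i')+N\int_{X_+}r_+(x,T'x)\,dx. \tag{5.3}$$
Since $\sum_i(s_i-s_i')=0$, we may replace $g_0$ by $g$. By (2.1), the sum then equals $\sum_i|g(y_i)|\,|s_i-s_i'|$.

Let $S_0$ consist of the marginal indices in $S$ that are not $2\ell$-crowded. Their sites are within $C\varepsilon$ of the cut. Set
$$f=\tau\sum_{i\in S_0}\operatorname{sign}(s_i'-s_i)\,f_0(\cdot-y_i).$$
The summands have disjoint supports, and $f$ vanishes at all other marginal sites. Lemma 5.3 yields
$$N\int_{X_+}r_+(x,T'x)\,dx\ge\tau\sum_{i\in S_0}|s_i-s_i'|-\tau\sum_{i\text{ not marginal}}|s_i-s_i'|-C\theta\tau|S| .$$
If $i$ is not marginal, then $|g(y_i)|-\tau\ge\tau\rho_i$. Combining this with (5.2) and (5.3),
$$\sum_{i\in S\text{ not crowded}}\rho_i\,|s_i-s_i'|\le C\theta|S| .$$
For $i\in S$ we have $|s_i-s_i'|\ge\frac14$ unless $s_i\in[\frac14,\frac34]$. These exceptions and the crowded indices number at most $2k$, and all have $\rho_i=1$. Hence $\sum_S\rho_i-2k\le C\theta\sum_S\rho_i$. Take $C\theta\le\frac12$. ∎

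*Proof of Theorem 5.1.* Lemma 5.2 gives $\mathbb EK\le CN\omega$. It also gives $\mathbb EZ\le CN\omega$ for $Z=\sum_ie^{-\rho_i}$.

On each set $\{I(Y)=I\}$, the map $\Psi$ is affine and injective, with Jacobian $(1+w)^{|I|}\ge e^{3c_1R}$ for a constant $c_1>0$. Given $\sigma\ge1$, put $k=c_1R/(4\sigma)$. Let $E$ be the set of good configurations with $K_*\le k$, with at most $k$ indices $2\ell$-crowded, and with $e^{1-\sigma}Z\le c_1R$.

Fix $Y\in E$. A configuration $Y'\in E$ with the same image under $\Psi$ is determined by the set $S$ of Proposition 5.4. The number of such configurations is therefore at most
$$\sum_S\exp\Big(4k\sigma-\sigma\sum_{i\in S}\rho_i\Big)=e^{4k\sigma}\prod_i(1+e^{-\sigma\rho_i})\le\exp\big(4k\sigma+e^{1-\sigma}Z\big)\le e^{2c_1R}.$$
Since $Q^N$ has volume one, a change of variables gives $\mathbb P(E)\le e^{-c_1R}$. Markov's inequality and Lemma 5.2 then give
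$$\mathbb P(K_*\le k)\le e^{-c_1R}+Ce^{-\sigma}\frac{N\omega}R+C\,\frac{(N\omega)^2\ell^{n-1}}{\max(1,k)}+N^{-4}. \tag{5.4}$$

For $n=2$, this is the tail bound in (1). A large fixed $\sigma$ gives the lower bound on $\mathbb EK$.

For $n\ge3$, choose $\sigma\asymp(\log N)^{2/n}$ so that $k=N^{1-2/n}/\log N$. We have $N\omega/R\le C\log N$, and the third term is $N^{-1/n+o(1)}$. Thus the right side of (5.4) tends to zero. The upper bound in (2) follows from Markov's inequality. ∎

## 6. Probability of Degeneracy

**Theorem 6.1.** *If no gap is resonant, then $\gamma>0$ almost surely. If some gap is resonant, then*
$$e^{-CN\omega}\le\mathbb P(\gamma=0)\le N^{-c}.$$
*In the plane this reads $N^{-C}\le\mathbb P(\gamma=0)\le N^{-c}$.*

*Proof.* If $K=0$, then $\sum_is_i$ is an integer, which proves the first assertion. The upper bound follows from (5.4) with $\sigma=\log N$.

For the lower bound, fix a resonant gap, so that $m=N(1-t_j)$. Now let $w=L\omega$, where $L$ is a large constant. Let $E$ be the set of good configurations with $W_\infty(dz|_Q,\nu)\le\frac34\varepsilon$ and all $y_i^1\le1-w$. Since $w\le\varepsilon/4$, contracting the first coordinate of a uniform sample shows that
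$$\mathbb P(E)\ge\tfrac12(1-w)^N\ge e^{-CN\omega}.$$
For $Y\in E$ and $|I|=m$, form $Y_I$ by translating the sites indexed by $I$ by $we_1$. These configurations are good, as are those on the segments between them.

Choose $I$ to maximize $\mathcal V(Y_I)$, where
$$\mathcal V(Y)=N\int x\cdot Tx\,d\mu-\tfrac12\sum_i|y_i|^2 .$$
The first term is a maximum of linear functions of $Y$, one for each partition into sets of mass $1/N$. Hence
$$\partial\mathcal V/\partial y_i^1=N\int_{\operatorname{Lag}_i}(x-Tx)^1d\mu .$$
By (3.2), this is at least $a_{j+1}-o(1)$ if $s_i=1$, and at most $a_j+o(1)$ if $s_i=0$.

We claim that $s_i=\mathbf 1_I(i)$ in the configuration $Y_I$. Otherwise there are $p\in I$ with $s_p<1$ and $q\notin I$ with $s_q>0$. Starting from $Y_I$, move site $p$ by $-te_1$ and site $q$ by $te_1$, for $0\le t\le w$.

Initially at least $m$ indices $i\ne p$ have $s_i>0$, and so $g(y_i)\ge0\ge g(y_p)$. Once $t>\omega/a$, Theorem 4.1 and $\partial_1g\ge a$ show that all these indices have a strictly larger new value of $g$ than $p$. If the new $s_p$ were positive, (2.1) would give $s_i=1$ for all of them, and then $\sum_is_i>m$. So the new $s_p$ is $0$. Symmetrically, the new $s_q$ is $1$.

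The derivative of $\mathcal V$ along the path is thus at least $a/2$ for $t>\omega/a$, and it is always at least $-C$. For large $L$, exchanging $p$ and $q$ increases $\mathcal V(Y_I)$. This contradiction proves the claim.

It follows that $Y_I$ has $K=0$, and that $I$ can be recovered from $Y_I$. Breaking ties in a fixed way, $Y\mapsto Y_I$ is an injective piecewise translation of $E$ into $\{K=0\}$. Hence $\mathbb P(K=0)\ge\mathbb P(E)$. ∎

## 7. Spectral Estimates

The bridges are numerous enough that, acting in parallel, they almost cancel the effect of the gaps.

**Theorem 7.1.** *Whether or not any gap is resonant, $\gamma\le C/N$ with probability tending to one. Moreover:*

1. *If $n=2$, then $\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb P(\gamma<\eta/N)=0$.*
2. *If $n\ge3$, then $\gamma\ge c/(N\log^3N)$ with probability tending to one.*

**Proposition 7.2.** *Let $Y$ be good and generic, and let $C\varepsilon\le\ell\le1$ with $C$ large. Suppose each gap has $k$ indices with $s_i\in[\frac14,\frac34]$ whose sites are pairwise at least $\ell$ apart. Then*
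$$\gamma\ge\frac cN\min\Big(1,\frac k{N\omega+\ell^{1-n}}\Big).$$

*Proof.* For $v\in\mathbb R^N$, let $U=v^i$ on $\operatorname{Lag}_i$. Along a generic segment $[x,x']$ in a slab, with unit direction $e$, the function $e\cdot T$ is nondecreasing. By (3.1), its total increase is at most $C(|x-x'|+\varepsilon)$. Cauchy–Schwarz gives
$$|U(x)-U(x')|^2\le C(|x-x'|+\varepsilon)\sum\frac{(v^p-v^q)^2}{|e\cdot(y_p-y_q)|}, \tag{7.1}$$
where the sum runs over the facets crossed. Projection along $e$ multiplies the area of such a facet by $|e\cdot(y_p-y_q)|/|y_p-y_q|$. Integrating as in Lemma 4.2, we get, for a box $B$ of diameter $d$ in a slab,
$$\int_B|U-U_B|^2\le Cd(d+\varepsilon)\,\mathcal E_B(v). \tag{7.2}$$

Fix a gap. For each of its $k$ indices, choose $x_i\in X_+$ with $Tx_i=y_i$. These sites are within $C\varepsilon$ of the cut. By (3.1), the projections of the $x_i$ along $e_1$ are therefore at least $\ell/2$ apart. So the tubes
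$$\Pi_i=\{x\in X_+:|x^l-x_i^l|\le\ell/(5\sqrt n)\text{ for }l\ge2\}$$
are disjoint.

The set $\operatorname{Lag}_i\cap X_+$ lies in a box $B\subset\Pi_i$ with sides of order $\varepsilon$, and has volume at least $1/(4N)$. By the Loomis–Whitney inequality, its projection along some coordinate direction has area $A\ge cN^{-1+1/n}$. Let $\Sigma$ be the union of the chords of $B$ in that direction that meet it. Integrating (7.1) over these chords, and using (7.2) with $|\Sigma|\ge c\varepsilon A$, we obtain
$$|v^i-U_\Sigma|^2+|U_\Sigma-U_B|^2\le C\varepsilon A^{-1}\mathcal E_B(v)\le CN\omega\,\mathcal E_B(v).$$

Cut $\Pi_i$ into congruent boxes with sides of order $\ell$. Join $B$ to any one of them by a chain in $\Pi_i$ of bounded overlap, as in Section 4. The sides first grow geometrically from $\varepsilon$ to $\ell$, and then remain of order $\ell$ for $O(1/\ell)$ steps. By (7.2), a box of side $d$ has weight $Cd^{2-n}$ in the Cauchy–Schwarz inequality. The weights sum to at most $C(N\omega+\ell^{1-n})$. Averaging over the final box,
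$$|v^i-U_{\Pi_i}|^2\le C(N\omega+\ell^{1-n})\,\mathcal E_{\Pi_i}(v).$$
Also $|U_{\Pi_i}-U_{X_+}|^2\le C\ell^{1-n}\int_{\Pi_i}|U-U_{X_+}|^2$. Sum over the disjoint tubes and apply (7.2) to $X_+$:
$$\sum_i|v^i-U_{X_+}|^2\le C(N\omega+\ell^{1-n})\,\mathcal E_{X_+}(v).$$
The same holds on $X_-$, with the same indices. Hence
$$k\,|U_{X_+}-U_{X_-}|^2\le C(N\omega+\ell^{1-n})\big(\mathcal E_{X_-}(v)+\mathcal E_{X_+}(v)\big).$$
Together with (7.2) on each slab, this bounds $\operatorname{Var}_\mu U$, which equals $|v|^2/N$ when $\sum_iv^i=0$. ∎

*Proof of Theorem 7.1.* For the upper bound, take $v^i=y_i^1$. Then $\operatorname{Var}_\mu U\ge c$ for good $Y$. Moreover $\sum_j\mathcal E_{X_j}(v)$ is at most the mass of $\Delta\varphi$ on the slabs. This mass is bounded because $\varphi$ is convex and $\sqrt n$-Lipschitz.

For the lower bounds, discard the $\ell$-crowded indices from those counted by $K_*$.

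If $n=2$, fix $\sigma\ge1$ and take $\ell=1/(\sigma^2\log N)$. By Lemma 5.2, at most $C\sigma^{-2}\log N$ indices are discarded on average. By Theorem 5.1 and Markov's inequality, at least $c\sigma^{-1}\log N$ remain at every gap, with probability at least $1-C/\sigma-o(1)$. Proposition 7.2 then gives $\gamma\ge c/(\sigma^3N)$, which proves (1).

If $n\ge3$, take $\ell^{1-n}=N^{1-2/n}\log^2N$. The expected number discarded is $O(N^{1-2/n}(\log N)^{2/n-2})$. With probability tending to one, at least $N^{1-2/n}/(2\log N)$ therefore remain at every gap. Proposition 7.2 gives (2). ∎
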